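\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{asp}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{\bf Meta-Learning with Generalized Ridge Regression:\\
Short Proofs of Asymptotics, Optimality and Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the random-effects model of meta-learning, regression tasks are linked by the covariance matrix $\Omega$ of their coefficients. Jin, Balasubramanian and Paul studied generalized ridge regression in this model. They found its limiting risk and showed that the best weight matrix is $\Omega^{-1}$. Their main estimation theorem says that a least-squares estimator recovers $\Omega$ from $L$ tasks in dimension $p$ at rate $\sqrt{p^2/L}$. We give short proofs of all three results. The estimation theorem follows by applying the formula for the variance of an average to both the gradient and the Hessian of the objective. No random matrix theory or matrix concentration is needed, and the hypothesis that some tasks have more samples than dimensions disappears. The limiting risk follows from one real leave-one-out identity, which factors for a suitable test matrix. Optimality is the classical orthogonality principle.
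\end{abstract}

\section{Introduction}

A learner who has seen many related problems should need less data for the next one. A simple model of this phenomenon consists of linear regressions
\[
y^{(\ell)}=X^{(\ell)}\beta^{(\ell)}+\varepsilon^{(\ell)},\qquad \ell=1,\dots,L+1,
\]
with $n_\ell\times p$ designs $X^{(\ell)}$, noise variance $\sigma^2>0$, and centered random coefficients of covariance $\Omega/p$. The first $L$ are \emph{training tasks}, the last is the \emph{test task}, and $\Omega$ is the \emph{hyper-covariance matrix}.

Jin, Balasubramanian and Paul (2024), henceforth JBP, analyze a two-stage method. The training tasks provide an estimator $\hat\Omega$, which minimizes
\begin{equation}\label{eq:f}
f(A)=\frac1L\sum_{\ell=1}^L\Big\|y^{(\ell)}y^{(\ell)\top}-\frac1pX^{(\ell)}AX^{(\ell)\top}-\sigma^2I\Big\|_F^2 .
\end{equation}
On the test task, whose index we omit, one then takes $A=\hat\Omega$ in the generalized ridge estimator
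\[
\beta_\lambda(A)=(X^\top X+n\lambda A^{-1})^{-1}X^\top y .
\]
If the rows of $X$ have covariance $\Sigma$, the predictive risk of this estimator is
\[
R_\lambda(A\mid X)=\sigma^2+\E\big[\|\Sigma^{1/2}(\beta_\lambda(A)-\beta)\|^2\,\big|\,X\big].
\]

In Section~\ref{sec:risk} we obtain the limit of this risk and the optimality of $A=\Omega$, which are Theorems~2.3--2.5 of JBP. In Section~\ref{sec:est} we obtain the bound $\|\hat\Omega-\Omega\|=O_P(\sqrt{p^2/L})$. This is their Theorem~3.1, the theorem they call their main result. All proofs are in the appendices. They use nothing from JBP, and the textbook moment and concentration inequalities they need are stated in Appendix~\ref{app:aux}. We do not treat the sparse or out-of-distribution variants of the method.

\subsection{Related Work}

The estimator \eqref{eq:f} extends one of Balasubramanian, Yu and Zhang (2013). The only earlier proof of its rate that we know is that of JBP. It uses Riemannian gradients, the Bai--Yin limits of extreme eigenvalues, two lemmas on moments and Orlicz norms, and a matrix Bernstein inequality for each of three parts of the gradient. Other moment estimators are known to tolerate small or rank-deficient tasks; see Perry (2017) and Sun et al.\ (2021). Our argument starts from the usual basic inequality for least squares. For boundary cases we borrow the small-ball method of Koltchinskii and Mendelson (2015), and the principle that a semidefinite constraint regularizes by itself (Slawski, Li and Hein, 2015).

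The risk formula for $\Omega$ proportional to $I$ is due to Dobriban and Wager (2018), and JBP reduce to that case. This route combines the Mar\v{c}enko--Pastur theorem, a trace formula of Ledoit and P\'ech\'e (2011), and convergence of analytic functions. Yaskov (2015) gives a short proof of the isotropic Mar\v{c}enko--Pastur theorem. Benaych-Georges (2022) gives one of the trace formula, written for Gaussian data and convergence in probability. Stark and D\"ornemann (2026) prove quantitative versions. These three works use complex resolvents and population covariances of bounded norm. Our leave-one-out identity is standard in this literature (Bai and Silverstein, 2010). The saving comes after it: at real $\lambda$ the factorization \eqref{eq:factor} gives the limit at once, with no appeal to a limit theorem for the spectrum.

The optimality statement is an instance of best linear prediction of random effects (Henderson, 1975; Rao, 1976; Robinson, 1991). We include that classical argument, without any claim of novelty, in place of the Riemannian computation of JBP.

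\subsection{Notation}

\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or operator norm. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The semidefinite order is $\preceq$.
\item For a random variable, $\|\xi\|_q=(\E|\xi|^q)^{1/q}$. We write $\avg$ for $L^{-1}\sum_{\ell=1}^L$.
\item $K\ge1$ is the constant in the assumptions. The positive constants $c,C$ may change from line to line, but never depend on $p$, $L$ or $\ell$.
\item Results and equations of JBP are numbered as in their arXiv version.
\end{itemize}

\section{Predictive performance on the test task}\label{sec:risk}

\subsection{Assumptions}

The first assumption is the model of JBP and is in force throughout.

\begin{asp}[Model]\label{asp:model}
The tasks are independent, and in each task $X^{(\ell)}$, $\beta^{(\ell)}$ and $\varepsilon^{(\ell)}$ are independent. The vectors $\beta^{(\ell)}$ and $\varepsilon^{(\ell)}$ are centered, with covariances $\Omega/p\succ0$ and $\sigma^2I$. The design is $X^{(\ell)}=Z^{(\ell)}(\Sigma^{(\ell)})^{1/2}$, where $0\prec\Sigma^{(\ell)}\preceq KI$ is deterministic. The entries of $Z^{(\ell)}$ are i.i.d.\ with mean $0$, variance $1$ and twelfth moment at most $K$.
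\end{asp}

\begin{asp}[Proportional limit]\label{asp:limit}
For the test task, $p/n\to\gamma\in(0,\infty)$ as $p\to\infty$. The empirical spectral distribution of $\Lambda=\Omega^{1/2}\Sigma\Omega^{1/2}$ converges weakly to a law $H$ with compact support in $(0,\infty)$.
\end{asp}

\subsection{High-dimensional limit of the predictive risk}

For $\lambda>0$, let $\theta=\theta(\lambda)$ be the positive root of
\begin{equation}\label{eq:theta}
\theta+\gamma\int\frac{\theta t}{\theta t+\lambda}\,dH(t)=1 .
\end{equation}
The left side increases from $0$ to $\infty$ with slope at least $1$. So the root exists, is unique, and is smooth in $\lambda$. Put $\hat\Sigma=X^\top X/n$ and $\widetilde\Lambda=\Omega^{1/2}\hat\Sigma\Omega^{1/2}$.

\begin{thm}\label{thm:limit}
Under Assumptions~\ref{asp:model} and~\ref{asp:limit}, for every $\lambda>0$, almost surely
\begin{equation}\label{eq:r}
R_\lambda(\Omega\mid X)\longrightarrow r(\lambda,\gamma):=\frac1\theta\Big[\sigma^2+\Big(\frac\lambda\gamma-\sigma^2\Big)\frac{\lambda\theta'}{\theta}\Big].
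\end{equation}
The limiting Stieltjes transform $s(-\lambda)=\lim p^{-1}\tr(\widetilde\Lambda+\lambda I)^{-1}$ exists almost surely, and
\[
\theta=1-\gamma+\gamma\lambda s(-\lambda),\qquad
\lambda\theta'=\gamma\lambda\big(s(-\lambda)-\lambda s'(-\lambda)\big).
\]
The function $r(\cdot,\gamma)$ is minimized at $\lambda=\gamma\sigma^2$.
\end{thm}

\begin{rmk}
This is Theorem~2.3 of JBP with an algebraic slip corrected. Their display (9), repeated in their Theorem~2.4, has $\lambda^2\gamma s'(-\lambda)+1-\gamma$ in place of $\lambda\theta'$. That version grows like $\lambda/\gamma$ as $\lambda\to\infty$, although the estimator tends to zero. The limits of the separate terms in their proof do add up to \eqref{eq:r}.
\end{rmk}

The limit is unchanged when $\Omega$ is estimated.

\begin{thm}\label{thm:plug}
Suppose in addition that $\|\Omega\|$ and $\|\Omega^{-1}\|$ are bounded. Let $\hat\Omega$ be any symmetric estimator computed from the training tasks such that $\|\hat\Omega-\Omega\|\to0$ in probability. Then $R_\lambda(\hat\Omega\mid X)\to r(\lambda,\gamma)$ in probability.
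\end{thm}

This is the limit in Theorem~2.4 of JBP, where $\gamma$ and $H$ may themselves be limits as $L\to\infty$. Joint limits are covered by letting $L$ depend on $p$. Iterated limits are covered because $\theta$ and $\theta'$ are continuous in $(\gamma,H)$, as one sees from \eqref{eq:theta} and its derivative in $\lambda$.

\subsection{Optimality of the weight matrix $\Omega^{-1}$}

The next statement is Theorem~2.5 of JBP. It holds for all $n$, $p$ and $X$.

\begin{thm}\label{thm:opt}
Let $\lambda_0=p\sigma^2/n$. For all $\lambda>0$ and $Q\succ0$,
\[
R_\lambda(Q\mid X)\ge R_{\lambda_0}(\Omega\mid X)=\sigma^2+\frac{\sigma^2}{n}\tr\big(\Sigma(\hat\Sigma+\lambda_0\Omega^{-1})^{-1}\big),
\]
with equality when $Q=(\lambda/\lambda_0)\Omega$.
\end{thm}

\section{Estimating the hyper-covariance matrix}\label{sec:est}

Let $\hat\Omega$ be any minimizer of \eqref{eq:f} over the positive semidefinite matrices. By continuity this includes any minimizer over the positive definite matrices, which is the definition used by JBP.

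\begin{asp}[Training tasks]\label{asp:train}
For all $\ell\le L$ and all unit vectors $v,w$,
\[
K^{-1}\le p/n_\ell\le K,\qquad \Sigma^{(\ell)}\succeq K^{-1}I,\qquad
\E(\sqrt p\,v^\top\beta^{(\ell)})^4\le K,\qquad \E(w^\top\varepsilon^{(\ell)})^4\le K .
\]
\end{asp}

These are conditions (b) and (c) for Theorem~3.1 of JBP, with sub-Gaussianity weakened to fourth moments. As in their proof, the bounds on the aspect ratios are uniform in $\ell$. We do not need their condition (a), which asks that $L_0\ge cL$ of the tasks have limiting ratio $p/n_\ell$ at most $1-\delta$.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{asp:model} and~\ref{asp:train}, as $p,L\to\infty$ at any relative speed,
\[
\|\hat\Omega-\Omega\|=O_P\Big(\sqrt{p^2/L}\Big),
\]
with constants depending only on $K$. If $p^2/L\to0$, the same bound holds for $\|\hat\Omega-\Omega\|_F$.
\end{thm}

The idea is that $f$ is quadratic. Its gradient at $\Omega$ and its Hessian are averages of $L$ independent terms, each with Frobenius norm of order $p$. Both therefore lie within $O_P(p/\sqrt L)$ of their means. The mean gradient is zero, and the mean Hessian is uniformly positive definite.

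\begin{rmk}
Theorem~\ref{thm:main} also contains parts (i) and (ii) of Theorem~3.1 of JBP. Part (i) asserts consistency when $L_0/L\to0$ and $p^2/L_0\to0$, and the latter implies $p^2/L\to0$. Part (ii) concerns a common aspect ratio $\gamma$ and multiplies the rate by $\gamma^2(1+\sqrt\gamma)^2/(1-\sqrt\gamma)^2$, which is at least $K^{-2}$.
\end{rmk}

\begin{rmk}
Suppose that $p^2/L\to0$ and $\|\Omega^{-1}\|$ is bounded. Then $\hat\Omega\succ0$ with probability tending to one. Under Assumption~\ref{asp:limit}, Theorem~\ref{thm:plug} shows that the two-stage method attains the limiting risk \eqref{eq:r}, even if every task has fewer samples than dimensions.
\end{rmk}

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Z. Bai and J. W. Silverstein (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
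\item K. Balasubramanian, K. Yu and T. Zhang (2013). High-dimensional joint sparsity random effects model for multi-task learning. arXiv:1309.6814.
\item F. Benaych-Georges (2022). A short proof of Ledoit--P\'ech\'e's RIE formula for covariance matrices. arXiv:2201.05690.
\item S. Boucheron, G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item E. Dobriban and S. Wager (2018). High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Ann. Statist.} 46, 247--279.
\item C. R. Henderson (1975). Best linear unbiased estimation and prediction under a selection model. \emph{Biometrics} 31, 423--447.
\item Y. Jin, K. Balasubramanian and D. Paul (2024). Meta-learning with generalized ridge regression: high-dimensional asymptotics, optimality and hyper-covariance estimation. arXiv:2403.19720.
\item V. Koltchinskii and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.} 2015, 12991--13008.
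\item O. Ledoit and S. P\'ech\'e (2011). Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields} 151, 233--264.
\item P. O. Perry (2017). Fast moment-based estimation for hierarchical models. \emph{J. R. Stat. Soc. B} 79, 267--291.
\item C. R. Rao (1976). Estimation of parameters in a linear model. \emph{Ann. Statist.} 4, 1023--1037.
\item G. K. Robinson (1991). That BLUP is a good thing: the estimation of random effects. \emph{Statist. Sci.} 6, 15--32.
\item R. T. Rockafellar (1970). \emph{Convex Analysis}. Princeton University Press.
\item M. Slawski, P. Li and M. Hein (2015). Regularization-free estimation in trace regression with symmetric positive semidefinite matrices. arXiv:1504.06305.
\item T. Stark and N. D\"ornemann (2026). Quantitative resolvent calculus for sample covariance matrices. arXiv:2610.33087.
\item Y. Sun, A. Narang, H. I. Gulluk, S. Oymak and M. Fazel (2021). Towards sample-efficient overparameterized meta-learning. \emph{NeurIPS}. arXiv:2201.06142.
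\item P. Yaskov (2015). A short proof of the Marchenko--Pastur theorem. arXiv:1506.04922.
\end{list}
\endgroup

\appendix
\section{Proofs for Section~\ref{sec:risk}}

\subsection{Risk Formula and Optimality}

Put $N_A=(X^\top X+n\lambda A^{-1})^{-1}$, $N=N_\Omega$ and $a(\lambda)=\tr(\Sigma N)$. The error of the oracle estimator is
\[
e_\lambda:=\beta_\lambda(\Omega)-\beta=N(X^\top\varepsilon-n\lambda\Omega^{-1}\beta).
\]
Hence
\begin{equation}\label{eq:cov}
\E[e_\lambda y^\top\mid X]=\Big(\sigma^2-\frac{n\lambda}p\Big)NX^\top,\qquad
\E[e_\lambda e_\lambda^\top\mid X]=N\Big(\sigma^2X^\top X+\frac{n^2\lambda^2}{p}\Omega^{-1}\Big)N .
\end{equation}
Substituting $X^\top X=N^{-1}-n\lambda\Omega^{-1}$ and using $dN/d\lambda=-nN\Omega^{-1}N$ gives
\begin{equation}\label{eq:risk}
R_\lambda(\Omega\mid X)=\sigma^2\big(1+a(\lambda)\big)+\Big(\sigma^2-\frac{n\lambda}{p}\Big)\lambda a'(\lambda).
\end{equation}

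\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Condition on $X$. By \eqref{eq:cov}, $e_{\lambda_0}$ is uncorrelated with every linear function of $y$, in particular with $d=\beta_\lambda(Q)-\beta_{\lambda_0}(\Omega)$. Therefore
\[
R_\lambda(Q\mid X)=R_{\lambda_0}(\Omega\mid X)+\E[d^\top\Sigma d\mid X].
\]
If $Q=(\lambda/\lambda_0)\Omega$ then $d=0$. The minimal value is \eqref{eq:risk} at $\lambda_0$.
\end{proof}

\subsection{Limit of the Predictive Risk}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Fix $\lambda>0$. The matrix $T=\Sigma^{1/2}\Omega\Sigma^{1/2}$ has the same eigenvalues as $\Lambda$. Let $z_i^\top$ be the rows of $Z$, and put
\begin{equation}\label{eq:M}
D=\lambda T^{-1},\qquad M=(Z^\top Z+nD)^{-1},\qquad M_i=(Z^\top Z-z_iz_i^\top+nD)^{-1}.
\end{equation}
Then $M=\Sigma^{1/2}N\Sigma^{1/2}$, so $a=\tr M$. Almost surely, for all large $p$,
\begin{equation}\label{eq:bound}
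\|M\|\le\max_i\|M_i\|\le C/n .
\end{equation}
When $\|\Omega\|$ is bounded this is immediate from $M\preceq M_i\preceq T/(n\lambda)$. Assumption~\ref{asp:limit} also permits $o(p)$ unbounded eigenvalues, and Lemma~\ref{lem:out} covers that case.

\medskip\noindent\textbf{The leave-one-out identity.}
Let $0\preceq B\preceq I$ be deterministic. From $MZ^\top Z=I-nMD$ and the Sherman--Morrison formula,
\begin{equation}\label{eq:loo}
\frac1n\tr B-\tr(DBM)=\frac1n\sum_{i=1}^nz_i^\top BMz_i=\frac1n\sum_{i=1}^n\frac{z_i^\top BM_iz_i}{1+z_i^\top M_iz_i}.
\end{equation}
The matrix $M_i$ is independent of $z_i$. On the event $\|M_i\|\le C/n$, inequality \eqref{eq:quad} bounds the conditional sixth moment of $z_i^\top BM_iz_i-\tr(BM_i)$ by $Cn^{-3}$. Also $|\tr B(M_i-M)|\le\|M_i\|$, because $M_i-M$ has rank at most one and lies between $0$ and $M_i$. A union bound over $i$, the Borel--Cantelli lemma and \eqref{eq:bound} now give
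\[
\max_i\big|z_i^\top BM_iz_i-\tr(BM)\big|\to0\quad\text{a.s.}
\]
Use this in the numerators of \eqref{eq:loo}, and use the case $B=I$ in the denominators. Since $\tr(BM)$ is bounded,
\begin{equation}\label{eq:key}
\frac1n\tr B-\tr(DBM)-\frac{\tr(BM)}{1+a}\to0\quad\text{a.s.}
\end{equation}

\noindent\textbf{The factorization.}
Take $B=\theta(\theta I+D)^{-1}$ and put $b=\tr(BM)\le a$. Then $DB=\theta(I-B)$, and $n^{-1}\tr B\to1-\theta$ by \eqref{eq:theta}. So \eqref{eq:key} reads
\begin{equation}\label{eq:factor}
1-\theta-\theta(a-b)-\frac b{1+a}=\Big(\frac1{1+a}-\theta\Big)(1+a-b)\to0 .
\end{equation}
The last factor is at least $1$. Hence $1+a\to1/\theta$ almost surely.

Next take $B=I$ in \eqref{eq:key}. This gives $\tr(DM)\to\gamma-1+\theta$. Since $\tr(DM)=(\lambda/n)\tr(\widetilde\Lambda+\lambda I)^{-1}$, the assertions about $s$ follow.

\medskip\noindent\textbf{The derivative.}
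The function $a$ is convex, since $a''=2n^2\tr(MT^{-1}MT^{-1}M)\ge0$. Almost surely it converges to the smooth function $1/\theta-1$ at every rational $\lambda>0$. By (F4) of Appendix~\ref{app:aux}, the convergence is locally uniform and $a'\to-\theta'/\theta^2$. Substitution in \eqref{eq:risk} proves \eqref{eq:r}.

Finally, Theorem~\ref{thm:opt} gives $R_\lambda(\Omega\mid X)\ge\sigma^2(1+a(\lambda_0))$, and $\lambda_0\to\gamma\sigma^2$. In the limit, $r(\lambda,\gamma)\ge\sigma^2/\theta(\gamma\sigma^2)=r(\gamma\sigma^2,\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plug}]
For $A\succ0$ we have $n\lambda N_A\preceq A$, and the resolvent identity gives
\[
\beta_\lambda(A)-\beta_\lambda(\Omega)=n\lambda N_A(\Omega^{-1}-A^{-1})\beta_\lambda(\Omega).
\]
By \eqref{eq:cov}, $\E[\|e_\lambda\|^2\mid X]\le\max(\sigma^2,n\lambda/p)\tr N\le C$. Also $\E\|\beta\|^2\le\|\Omega\|$, so $\E[\|\beta_\lambda(\Omega)\|^2\mid X]\le C$. By the triangle inequality in $L^2$, for every $X$,
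\[
\Big|\sqrt{R_\lambda(A\mid X)-\sigma^2}-\sqrt{R_\lambda(\Omega\mid X)-\sigma^2}\Big|\le C\|A\|\,\|\Omega^{-1}-A^{-1}\| .
\]
With probability tending to one $\hat\Omega\succ0$, and at $A=\hat\Omega$ the right side tends to zero in probability. Now apply Theorem~\ref{thm:limit}.
\end{proof}

\section{Proofs for Section~\ref{sec:est}}

For each training task put
\[
u_\ell=X^{(\ell)\top}y^{(\ell)}/\sqrt p,\qquad S_\ell=X^{(\ell)\top}X^{(\ell)}/p .
\]
When only one task is involved we omit its index and write $x_i^\top$ for the rows of $X$. Constants in this appendix depend only on $K$.

\subsection{A Moment Bound}

\begin{lemma}\label{lem:mom}
For every unit vector $v$, $\E(v^\top u)^4\le C$. Moreover $\E\|u\|^4\le Cp^2$ and $\E\|S\|_F^4\le Cp^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:mz}, $\|w^\top x_i\|_8\le C\|w\|$ for every fixed $w$. Condition on $(\beta,\varepsilon)$. Then
\[
\sqrt p\,v^\top u=\sum_{i=1}^n(v^\top x_i)(x_i^\top\beta+\varepsilon_i)
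\]
is a sum of independent terms. The $i$th has mean $v^\top\Sigma\beta$ and, by Cauchy--Schwarz, $L^4$ norm at most $C(\|\beta\|+|\varepsilon_i|)$. Centering and applying \eqref{eq:mz} gives
\[
\E[(v^\top u)^4\mid\beta,\varepsilon]\le Cp^{-2}\big[n^4(v^\top\Sigma\beta)^4+n^2\|\beta\|^4+\|\varepsilon\|^4\big].
\]
Assumption~\ref{asp:train} gives $\E(v^\top\Sigma\beta)^4\le Cp^{-2}$. With the inequality $\|w\|^4\le k\sum_jw_j^4$ for $w\in\mathbb R^k$, it also gives $\E\|\beta\|^4\le K$ and $\E\|\varepsilon\|^4\le Kn^2$. This proves the first bound, and the same inequality then gives the second.

So far we used only the fourth-moment bounds on $\beta$ and $\varepsilon$. We may therefore take $\varepsilon=0$ and $\beta=g/\sqrt p$, with $g$ standard Gaussian. Then $u=Sg$ and $\E[\|u\|^2\mid X]=\|S\|_F^2$, so Jensen's inequality gives the third bound.
\end{proof}

\subsection{Consistency and Rate of $\hat\Omega$}

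\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
U=\avg u_\ell u_\ell^\top,\qquad \cH A=\avg S_\ell AS_\ell,\qquad G=U-\cH\Omega-\sigma^2\avg S_\ell .
\]
We identify the linear map $\cH$ with the $p^2\times p^2$ matrix $\avg S_\ell\otimes S_\ell$. Expanding the square in \eqref{eq:f} gives, for symmetric $\Delta$,
\begin{equation}\label{eq:expand}
f(\Omega+\Delta)-f(\Omega)=\langle\Delta,\cH\Delta\rangle-2\langle G,\Delta\rangle .
\end{equation}

\noindent\textbf{Fluctuations.}
Independent centered random matrices satisfy $\E\|\avg Y_\ell\|_F^2=L^{-1}\avg\E\|Y_\ell\|_F^2$. The summands of $G$ are $u_\ell u_\ell^\top-\E[u_\ell u_\ell^\top\mid X^{(\ell)}]$. Subtracting a mean or a conditional mean cannot increase a second moment. Since $\|uu^\top\|_F^2=\|u\|^4$ and $\|S\otimes S\|_F^2=\|S\|_F^4$, Lemma~\ref{lem:mom} shows that
\begin{equation}\label{eq:eta}
\eta:=\|G\|_F+\|\cH-\E\cH\|_F+\|U-\E U\|_F\qquad\text{satisfies}\qquad\E\eta^2\le Cp^2/L .
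\end{equation}

\noindent\textbf{Curvature.}
Let $p\ge2K$, so that every $n_\ell\ge2$, and put $\kappa=1/(2K^4)$. For one task and a fixed symmetric $\Delta$, keeping only the terms with $i\ne j$ gives
\[
\E\langle\Delta,S\Delta S\rangle=\frac1{p^2}\sum_{i,j}\E(x_i^\top\Delta x_j)^2\ge\frac{n(n-1)}{p^2}\tr(\Sigma\Delta\Sigma\Delta)\ge\kappa\|\Delta\|_F^2 .
\]
Thus $\langle\Delta,\cH\Delta\rangle\ge(\kappa-\eta)\|\Delta\|_F^2$ for all symmetric $\Delta$ simultaneously. Since $f(\hat\Omega)\le f(\Omega)$, identity \eqref{eq:expand} yields
\begin{equation}\label{eq:small}
\|\hat\Omega-\Omega\|_F\le4\eta/\kappa\qquad\text{whenever }\eta\le\kappa/2 .
\end{equation}
With \eqref{eq:eta}, this proves the theorem when $p^2/L\to0$.

\medskip\noindent\textbf{The case $\eta>\kappa/2$.}
This case matters only when $p^2/L$ does not tend to zero, and a crude bound on $\mu=\|\hat\Omega\|$ suffices. Suppose $\mu>0$, and let $v$ be a unit top eigenvector of $\hat\Omega$. The matrix $\hat\Omega+tvv^\top$ is feasible for $|t|\le\mu$, so the derivative of $f$ along $vv^\top$ vanishes. By \eqref{eq:expand} this says $v^\top(\cH\hat\Omega)v=v^\top(\cH\Omega+G)v$. Using $\hat\Omega\succeq\mu vv^\top$ and Lemma~\ref{lem:mom}, we get
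\[
\mu\big(\avg v^\top S_\ell v\big)^2\le\mu\avg(v^\top S_\ell v)^2\le v^\top(\cH\hat\Omega)v\le v^\top Uv\le C+\eta .
\]
Apply Lemma~\ref{lem:ball} to all $m\ge pL/K$ training rows, with $V$ the unit sphere. Here $\omega(V)\le\sqrt{Kp/m}\le K/\sqrt L\to0$, so $\avg S_\ell\succeq cI$ with probability tending to one. On that event $\mu\le C(1+\eta)$. Since $\|\Omega\|\le\sqrt K$ and $\eta>\kappa/2$, it follows that $\|\hat\Omega-\Omega\|\le C\eta$.

Together with \eqref{eq:small}, this shows that $\|\hat\Omega-\Omega\|\le C\eta$ with probability tending to one. Now apply \eqref{eq:eta}.
\end{proof}

\begin{rmk}
A minimizer $\hat\Omega$ always exists. Indeed, $f(A)$ depends only on the compression of $A$ to the range of $\avg S_\ell$. For $A\succeq0$ supported on that range, with unit top eigenvector $v$, we have $\langle A,\cH A\rangle\ge\|A\|^2(\avg v^\top S_\ell v)^2$. So $f$ is coercive there.
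\end{rmk}

\section{Auxiliary Results}\label{app:aux}

We use four textbook facts.
\begin{itemize}
\item[(F1)] For independent centered $\xi_i$ and $q\ge2$, the Marcinkiewicz--Zygmund and Minkowski inequalities give
\begin{equation}\label{eq:mz}
\Big\|\sum_i\xi_i\Big\|_q^2\le C_q\sum_i\|\xi_i\|_q^2 .
\end{equation}
\item[(F2)] Let $z$ have independent entries with mean $0$, variance $1$ and twelfth moment at most $K$. For every deterministic square matrix $A$ (Bai and Silverstein, 2010, Lemma~B.26),
\begin{equation}\label{eq:quad}
\E|z^\top Az-\tr A|^6\le C_K\|A\|_F^6 .
\end{equation}
\item[(F3)] Let $x_1,\dots,x_m$ be independent random vectors and $V$ a set of unit vectors. Let $\phi:\mathbb R\to[0,1]$ be $2$-Lipschitz with $\phi(0)=0$. With independent uniform signs $\rho_i$, put
\[
Y=\sup_{v\in V}\frac1m\sum_i\big(\E\phi(v^\top x_i)-\phi(v^\top x_i)\big),\qquad
\omega(V)=\E\sup_{v\in V}\frac1m\sum_i\rho_iv^\top x_i .
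\]
Symmetrization and contraction give $\E Y\le4\omega(V)$. The bounded differences inequality gives $\mathbb P(Y>\E Y+t)\le e^{-2mt^2}$ for $t>0$ (Boucheron, Lugosi and Massart, 2013, Chapters~6 and~11).
\item[(F4)] Suppose differentiable convex functions on an open interval converge, on a dense subset, to a differentiable function. Then they and their derivatives converge locally uniformly (Rockafellar, 1970, Theorems~10.8 and~25.7).
\end{itemize}

The two lemmas below are needed only for the boundary cases: Theorem~\ref{thm:main} when $p^2/L\not\to0$, and Theorem~\ref{thm:limit} when $\|\Omega\|$ is unbounded. The first is the standard small-ball argument.

\begin{lemma}\label{lem:ball}
Let $x_1,\dots,x_m$ be distinct rows of designs as in Assumption~\ref{asp:model}, with covariances at least $K^{-1}I$. There is $c_0>0$, depending only on $K$, with the following property. If $\omega(V)\le c_0$, then with probability at least $1-e^{-2c_0^2m}$,
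\[
\sum_{i=1}^m\min\{(v^\top x_i)^2,1\}\ge c_0m\qquad\text{for all }v\in V .
\]
\end{lemma}

\begin{proof}
Let $\phi(t)=\min\{t^2,1\}$. For unit $v$ we have $\E(v^\top x_i)^2\ge1/K$ and, by \eqref{eq:mz}, $\E(v^\top x_i)^4\le C$. The Paley--Zygmund inequality gives $\mathbb P\big((v^\top x_i)^2\ge1/(2K)\big)\ge c$. So $\E\phi(v^\top x_i)\ge6c_0$ for some $c_0>0$. By (F3), $Y\le5c_0$ with the stated probability.
\end{proof}

\begin{lemma}\label{lem:out}
Under Assumptions~\ref{asp:model} and~\ref{asp:limit}, the matrices \eqref{eq:M} almost surely satisfy \eqref{eq:bound} for all large $p$.
\end{lemma}

\begin{proof}
Fix $t_0$ to the right of the support of $H$. Let $P$ be the spectral projection of $T$ for the eigenvalues above $t_0$. Its rank $k$ is $o(p)$. Let $V$ be the set of unit vectors with $\|(I-P)v\|\le\delta$. For the rows of $Z$,
\[
\omega(V)\le\sqrt{k/n}+\delta\sqrt{p/n}\le c_0
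\]
if $\delta>0$ is a small constant and $p$ is large. By Lemma~\ref{lem:ball} and Borel--Cantelli, almost surely for large $p$ we have $v^\top M_i^{-1}v\ge c_0n-1$ for all $i$ and all $v\in V$. Every unit vector outside $V$ satisfies $v^\top M_i^{-1}v\ge nv^\top Dv\ge n\lambda\delta^2/t_0$. Thus $M_i^{-1}\succeq cnI$ for all $i$.
\end{proof}

\end{document}
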